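\documentclass[11pt,preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Zx}{\mathcal{Z}_{nx}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\begin{frontmatter}
\title{Benders Decomposition for Multi-objective Linear Programs with Random Costs and Right-Hand Sides: Tight Size Bounds and a Simplex Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear programs with $p$ objectives that decompose into a master problem with $q$ variables and $N$ subproblems, as two-stage stochastic programs do. Already for $p=2$ they can have $\Omega(N^q)$ non-dominated extreme points. We prove that $q$ leaves the exponent when costs and right-hand sides are random. The constraint matrix is arbitrary, and the noise must satisfy a one-sided smoothness condition that holds, for example, for exponential perturbations. For fixed $p$, noise level, subproblem size and objective range, and with $O(N)$ constraints, the expected number of non-dominated extreme points is $O((N\sqrt q)^{p-1})$. The general bound behind this estimate is tight in both $N$ and $q$. We then give a Benders simplex algorithm that lists these points exactly for the perturbed problem. It requires bounded master variables, a bound on the sensitivity of the subproblems, and an optimal basis for one objective. It takes $O(N^{p-1}\log^2N)$ expected arithmetic operations, with polynomial dependence on the parameters other than $p$. The dependence on $N$ is optimal up to the logarithmic factor, and is almost linear for two objectives.
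\end{abstract}
\end{frontmatter}

\section{Introduction}

Planning under uncertainty often leads to linear programs that have several objectives and many scenarios. The scenarios interact only through a few first-stage variables, which is the structure exploited by the decomposition of \citet{benders1962}. With several objectives, the answer is a set of non-dominated extreme points. The cost of finding it depends on how many points there are and on how much work each of them needs. In this paper, we determine how both quantities grow with the number $N$ of subproblems when costs and right-hand sides are random.

Decomposition methods for two objectives are covered first. \citet{raith2022} introduce weighted optimality cuts and combine them with the parametric simplex method in the Bi-objective Benders Simplex Algorithm (BBSA). \citet{dowson2022} treat multi-stage problems, and \citet{an2026} reuse cuts across weights in mixed-integer problems. Among the directions that \citet{raith2022} propose are stochastic problems with many subproblems, three or more objectives, and the exact determination of the next weight within the decomposition. For problems without decomposition, \citet{rudloff2017} give a multi-objective parametric simplex method, and \citet{bokler2015} give output-polynomial algorithms for a fixed number of objectives.

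The output can be very large. \citet{rorig2009} construct polytopes $\{y\in\R^{q+1}:\sum_{s=1}^N|\omega_s^\top y|\le1\}$ whose projection onto two coordinates has $\Omega(N^q)$ vertices, for each fixed $q$. Fix one of these coordinates to $1$, and take the other, with a suitable sign, and $\sum_s|\omega_s^\top y|$ as objectives. This gives a bi-objective problem with $q$ master variables, one variable per subproblem and $\Omega(N^q)$ non-dominated extreme points.

Random data are known to remove such behaviour in other settings. The smoothed analysis of the simplex method \citep{spielman2004,bach2025a} perturbs every entry of the constraint matrix, which destroys the block structure. \citet{kelner2006} and \citet{bach2025b} keep the matrix, perturb the right-hand sides and use random objective directions. The latter work is the closest to ours: it bounds the length of one parametric simplex path in terms of the mean width of the feasible set. Perturbing only an auxiliary objective does not suffice \citep{black2026}. \citet{brunsch2015} bound the smoothed number of efficient solutions of integer problems. For quantile regression, which is a particular one-parameter problem with Benders structure, \citet{portnoy1991} obtains $O(N\log N)$ breakpoints in probability in fixed dimension. None of these results determines the growth in $N$ for general subproblems and $p$ objectives.

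Section~\ref{sec:size} introduces the model and bounds the number of non-dominated extreme points. Section~\ref{sec:alg} presents and analyses the algorithm, and Section~\ref{sec:conclusion} concludes.

Our contributions are as follows. Firstly, for an arbitrary constraint matrix and smoothly distributed costs and right-hand sides, we bound the expected number of non-dominated extreme points (Theorem~\ref{thm:size}). The bound is $O((N\sqrt q)^{p-1})$ when there are $O(N)$ constraints and $p$, the noise level, the subproblem size and the objective range are fixed. Secondly, we prove a matching lower bound (Theorem~\ref{thm:lower}). Finally, for perturbed problems with bounded master variables and bounded subproblem sensitivity, we list all these points from a starting basis in $O(N^{p-1}\log^2N)$ expected operations (Theorem~\ref{thm:alg}). A method that inspects every subproblem at every extreme point, as a full subproblem solve or an ordinary ratio test does, can need $\Omega(N^p)$ operations in the same model.

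\section{Non-dominated Extreme Points of Decomposable Linear Programs}
\label{sec:size}

Sections~\ref{sec:molp} and~\ref{sec:noise} describe the problem and the random model. Section~\ref{sec:corners} proves a counting lemma that holds for any linear program, and Section~\ref{sec:main} combines it with the block structure.

\subsection{Multi-objective Linear Programs with Benders Structure}
\label{sec:molp}

For $p\ge2$ we consider
\begin{equation}\label{eq:molp}
\begin{array}{rll}
\min & z_l(v)=(c+g^l)^\top v, & l=1,\dots,p,\\
\text{s.t.} & a_j^\top v\ge b_j, & j=1,\dots,n,
\end{array}
\end{equation}
where $v=(y,x_1,\dots,x_N)\in\R^m$, $y\in\R^q$ with $q\ge1$, and $x_s\in\R^{m_s}$. The matrix $M$ with rows $a_j^\top$ has rank $m$, and $\X$ is the feasible set. The \emph{master rows} involve only $y$. Every other row belongs to one subproblem $s$ and involves only $y$ and $x_s$. Each subproblem has at most $r$ rows, including bounds on its variables.

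Let $\Lambda=\{\lambda\in\R^p_+:\sum_l\lambda_l=1\}$ and $c(\lambda)=c+\sum_l\lambda_lg^l$. A solution is \emph{weakly efficient} if it minimises $c(\lambda)^\top v$ over $\X$ for some $\lambda\in\Lambda$. The set $\Zx$ of \emph{non-dominated extreme points} is the vertex set of $z(\X)+\R^p_+$.

\begin{definition}
A \emph{basis} is a set $I$ of $m$ linearly independent rows. It is \emph{feasible} if $v_I=M_I^{-1}b_I\in\X$. Its \emph{multipliers} are $\pi^I(\lambda)=M_I^{-\top}c(\lambda)$, and its \emph{cell} is $\Lambda_I=\{\lambda\in\Lambda:\pi^I(\lambda)\ge0\}$. A \emph{corner} is a pair $(I,\lambda)$ in which $I$ is feasible and $\lambda$ is a vertex of $\Lambda_I$.
\end{definition}

We use a standard property of the block structure \citep[see][]{birge2011,chen2022}. A basis $I$ contains at least $m_s$ rows of subproblem $s$, because the $x_s$-columns of $M_I$ are independent. Call $s$ \emph{critical} if $I$ contains more than $m_s$ of its rows. Since $|I|=q+\sum_sm_s$, the number of master rows in $I$ plus the number of critical subproblems is at most $q$. Let $K(I)$ consist of the rows of $I$ that are master rows or belong to critical subproblems. Then
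\begin{equation}\label{eq:critical}
|K(I)|\le qr.
\end{equation}

\subsection{Random Costs and Right-Hand Sides}
\label{sec:noise}

The matrix $M$ and the vectors $g^l$ are deterministic, while $b$ and $c$ are random. We write $e_j$ for a unit vector.

\begin{definition}\label{def:smooth}
Problem~\eqref{eq:molp} is \emph{$\gamma$-smooth} if $b$ and $c$ are independent and every row $j$ has constants $\alpha_j,\beta_j>0$ with $\alpha_j\beta_j\le\gamma$ such that
\begin{align}
\E\,\varphi(c-ta_j)&\ge e^{-\alpha_jt}\,\E\,\varphi(c),\label{eq:S1}\\
\E\,\psi(b+te_j)&\ge e^{-\beta_jt}\,\E\,\psi(b)\label{eq:S2}
\end{align}
for all $t\ge0$, all measurable $\varphi\ge0$, and all measurable $\psi\ge0$ that satisfy $\psi(b+Mv)=\psi(b)$ for all $b$ and $v$.
\end{definition}

The restriction on $\psi$ says that it ignores translations of $\X$. Applying the inequalities repeatedly gives their analogues for simultaneous shifts in several rows. Our main example is a stochastic program with $N$ equally likely scenarios in which every constraint is randomly relaxed and every slack is randomly priced.

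\begin{definition}\label{def:perturbed}
Problem~\eqref{eq:molp} is \emph{$\sigma$-perturbed} if, for fixed $\bar b$ and $\bar c$,
\[
b_j=\bar b_j-h_j,\qquad
c=\bar c+\sum_{j\text{ master row}}h'_ja_j+\frac1N\sum_{j\text{ subproblem row}}h'_ja_j,
\]
where all $h_j,h'_j$ are independent and each has a density $\eta$ with
\begin{equation}\label{eq:tail}
\eta(u+t)\ge e^{-t/\sigma}\eta(u)\qquad(u\in\R,\ t\ge0).
\end{equation}
\end{definition}

Such a problem has $\beta_j=1/\sigma$ for all rows, $\alpha_j=1/\sigma$ for master rows and $\alpha_j=N/\sigma$ for subproblem rows. It is therefore $(N/\sigma^2)$-smooth. Exponential noise with mean $\sigma$ satisfies~\eqref{eq:tail}, and it preserves feasibility and boundedness of the nominal problem.

Noise must be measured against the scale of the problem. Let $\delta$ be the largest range of a difference $z_l-z_{l'}$ over the weakly efficient solutions, with $\delta=0$ if there are none. The \emph{objective range} is
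\[
\Delta=\bigl(\E\,\delta^{p-1}\bigr)^{1/(p-1)},
\]
and we assume that it is finite. For example, suppose that the noise is exponential, the nominal variable bounds and master costs are bounded, and the nominal subproblem costs are $O(1/N)$, as in an average over scenarios. Then $\Delta$ is bounded independently of $N$.

\begin{example}\label{ex:grid}
Let each subproblem have one variable, and let the only nominal constraints restrict all variables to $[0,1]$. Distribute the subproblems evenly over the objectives $1,\dots,p-1$. Give $x_s$ the nominal cost $1/N$ in its own objective $l(s)$ and $0$ in the others, and apply exponential noise. The weighted cost of $x_s$ is $(\lambda_{l(s)}+h'-h'')/N$, where $h',h''$ are the prices of its two bounds. With a positive probability that depends only on $\sigma$ and $p$, it changes sign at a value $\lambda_{l(s)}\in(0,1/p)$. These values cut $(0,1/p)^{p-1}$ into $\Omega(N^{p-1})$ boxes in expectation, and each box has its own non-dominated extreme point.
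\end{example}

\begin{lemma}\label{lem:generic}
In a $\gamma$-smooth problem the following hold.
\begin{enumerate}
\item[(a)] The vector $c$ lies in any fixed proper affine subspace with probability zero.
\item[(b)] Almost surely, the rows that are tight at any point are linearly independent.
\item[(c)] For each fixed $\lambda$, almost surely at most one feasible basis has $\lambda\in\Lambda_I$.
\item[(d)] Almost surely, for all bases $I$ and all $\lambda\in\Lambda$, the functions among $\pi^I_j$ and $\lambda_l$ that vanish at $\lambda$ have independent linear parts on the affine hull of $\Lambda$. Hence every non-empty cell is a simple polytope of dimension $p-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Some $a_j$ is not parallel to the subspace $U$. The events $c-ta_j\in U$, $t\in[0,1]$, are disjoint, and each has probability at least $e^{-\alpha_j}\Pr(c\in U)$. Hence $\Pr(c\in U)=0$.

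(b) For each dependent set of rows fix $\mu\ne0$, supported on that set, with $M^\top\mu=0$. The rows can be tight together only if $\mu^\top b=0$. This has probability zero by the argument of (a), using~\eqref{eq:S2}.

(c) By (a), no multiplier vanishes at $\lambda$. A feasible basis with $\lambda\in\Lambda_I$ therefore gives the unique optimal solution, and by (b) this solution has only one basis.

(d) Fix $I$, a set $J\subseteq I$ and a proper subset of the weights such that the corresponding linear parts are dependent. On the face of $\Lambda$ where these weights vanish, the linear part of $\pi^I_J$ has rank less than $|J|$. So $\pi^I_J$ has a zero there only if $c$ lies in a fixed proper affine subspace. Now apply (a).
\end{proof}

\subsection{Counting Corners}
\label{sec:corners}

Choose objectives $l_0,\dots,l_k$ and prescribe the weights of the others, with sum less than $1$. We call the resulting set $T\subseteq\Lambda$ a \emph{$k$-slice}. The faces of $\Lambda$ are the slices whose prescribed weights are zero. In the coordinates $\tau=(\lambda_{l_1},\dots,\lambda_{l_k})$ we have $\vol T\le1$ and
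\[
c(\lambda)=c+g^0+G\tau,\qquad G=(g^{l_1}-g^{l_0},\dots,g^{l_k}-g^{l_0}),
\]
for a fixed vector $g^0$.

Let $I$ be a basis, let $J\subseteq I$ have $k$ elements, and put $S=I\setminus J$. Let $H$ be the $k\times k$ matrix formed by the rows $J$ of $M_I^{-\top}G$, and let $w=|\det H|$. We consider only pairs $(I,J)$ with $w>0$. For these, the system $c+g^0+G\tau=M_S^\top\pi$ has a unique solution $(\tau_S,\pi)$. Let $O_S(c)$ be the indicator that $\tau_S\in T$ and $\pi\ge0$, and let $F_I(b)$ be the indicator that $I$ is feasible. We call $(I,J)$ a \emph{$T$-corner} if $F_IO_S=1$. Every corner $(I,\lambda)$ is determined by a $T$-corner $(I,J)$, where $T$ is the face of $\Lambda$ that has $\lambda$ in its relative interior.

The idea that noise creates room in slacks and multipliers comes from \citet{kelner2006}, \citet{bach2025a} and \citet{bach2025b}. We use it in the following form. On average, a $T$-corner occupies a volume proportional to $1/w$ in weight space and a volume proportional to $w$ in objective space. The determinant cancels between the two, so no condition number appears.

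\begin{lemma}\label{lem:count}
Let $T$ be a $k$-slice of a $\gamma$-smooth problem, with $k\ge1$. Let $\mathcal F$ be a fixed family of pairs $(I,J)$ in which each $I$ occurs at most $\mu_1$ times and each $S=I\setminus J$ occurs at most $\mu_2$ times. The expected number of $T$-corners in $\mathcal F$ is at most $\sqrt{\mu_1\mu_2(\gamma\Delta)^k}$.
\end{lemma}
\begin{proof}
Write $\alpha_J=\prod_{j\in J}\alpha_j$ and $\beta_J=\prod_{j\in J}\beta_j$. By independence, $(I,J)$ is a $T$-corner with probability $P_{IJ}=\E F_I\cdot\E O_S$.

\emph{Weight space.} For $t\in\R^J_+$ we have $O_S(c-M_J^\top t)=1$ exactly when the point $\tau$ with $\pi^I_J(\tau)=t$ lies in $\Lambda_I\cap T$. The map $\tau\mapsto\pi^I_J(\tau)$ has Jacobian $w$, so~\eqref{eq:S1} gives
\begin{equation}\label{eq:dualvol}
w\,\E\vol(\Lambda_I\cap T)=\int_{\R^J_+}\E\,O_S(c-M_J^\top t)\,dt\ \ge\ \frac{\E O_S}{\alpha_J}.
\end{equation}
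Lemma~\ref{lem:generic}(c) implies $\E\sum_IF_I\vol(\Lambda_I\cap T)\le1$. Since $F_I$ depends only on $b$ and $\Lambda_I$ only on $c$, we obtain
\begin{equation}\label{eq:dualsum}
\sum_{\mathcal F}\frac{P_{IJ}}{w\,\alpha_J}\le\mu_1.
\end{equation}

\emph{Objective space.} Let $\X_S$ be the face of $\X$ on which the rows $S$ are tight. Take $t\in\R^J_+$, padded with zeros where needed. If $F_I(b+t)=1$, then $v_I+M_I^{-1}t\in\X_S$, and the image of this point under $G^\top$ is $G^\top v_I+H^\top t$. So~\eqref{eq:S2} gives
\begin{equation}\label{eq:primalvol}
\E\vol(G^\top\X_S)\ \ge\ w\int_{\R^J_+}\E\,F_I(b+t)\,dt\ \ge\ \frac{w\,\E F_I}{\beta_J}.
\end{equation}

We claim that the sets $G^\top\X_S$ with $O_S=1$ almost surely have disjoint interiors. By Lemma~\ref{lem:generic}(a), $O_S=1$ implies $\pi>0$, so a non-empty $\X_S$ is the whole optimal set for $\tau_S$. The function
\[
u\mapsto\min\{(c+g^0)^\top v: v\in\X,\ G^\top v=u\}
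\]
has gradient $-\tau_S$ in the interior of $G^\top\X_S$. If the interiors for $S\ne S'$ met, we would have $\tau_S=\tau_{S'}$ and hence $\X_S=\X_{S'}$. More than $m-k$ rows would then be tight on a $k$-dimensional face, contrary to Lemma~\ref{lem:generic}(b). This proves the claim.

These sets are images of weakly efficient solutions, so they lie in a cube of side $\delta$. Thus $\sum_SO_S\vol(G^\top\X_S)\le\delta^k$. Since $k\le p-1$, independence and~\eqref{eq:primalvol} yield
\begin{equation}\label{eq:primalsum}
\sum_{\mathcal F}\frac{P_{IJ}\,w}{\beta_J}\le\mu_2\Delta^k.
\end{equation}
The lemma follows from~\eqref{eq:dualsum}, \eqref{eq:primalsum}, the bound $\alpha_J\beta_J\le\gamma^k$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Expected Number of Non-dominated Extreme Points}
\label{sec:main}

For the family of all pairs, both $\mu_1$ and $\mu_2$ can have order $N^k$. With $\gamma=N/\sigma^2$ this gives only $O(N^{3k/2})$ corners. The block structure removes the excess, because each element of $J$ has few possibilities either given $I$ or given $S$. From now on let
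\[
X=2\sqrt{q\,r\,n\,\gamma\,\Delta}.
\]

\begin{proposition}\label{prop:slice}
In a $\gamma$-smooth problem, the expected number of $T$-corners of a $k$-slice $T$ is at most $X^k$.
\end{proposition}
\begin{proof}
For $k=0$ this is Lemma~\ref{lem:generic}(c). For $k\ge1$ and $0\le\ell\le k$, let $\mathcal F_\ell$ consist of the pairs with $|J\setminus K(I)|=\ell$. By~\eqref{eq:critical}, each basis occurs in $\mathcal F_\ell$ at most
\[
\mu_1=\frac{n^\ell(qr)^{k-\ell}}{\ell!\,(k-\ell)!}
\]
times. Now fix $S$. A row in $J\setminus K(I)$ belongs to a subproblem $s$ that has exactly $m_s$ rows in $I$, and hence fewer than $m_s$ rows in $S$. The subproblems with fewer than $m_s$ rows in $S$ are determined by $S$. There are at most $k$ of them, since adding $k$ rows turns $S$ into a basis. So $S$ occurs at most
\[
\mu_2=\frac{(kr)^\ell n^{k-\ell}}{\ell!\,(k-\ell)!}
\]
times. Using $\sqrt k+\sqrt q\le2\sqrt{kq}$ and $k^{k/2}\le k!$, we find
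\begin{equation}\label{eq:mult}
\sum_{\ell=0}^k\sqrt{\mu_1\mu_2}=\frac{(nr)^{k/2}(\sqrt k+\sqrt q)^k}{k!}\le(2\sqrt{qrn})^k.
\end{equation}
Apply Lemma~\ref{lem:count} to each $\mathcal F_\ell$.
\end{proof}

\begin{theorem}\label{thm:size}
A $\gamma$-smooth problem has at most $p(1+X)^{p-1}$ corners in expectation, and
\[
\E|\Zx|\le\bigl(1+2\sqrt{q\,r\,n\,\gamma\,\Delta}\bigr)^{p-1}.
\]
In particular, a $\sigma$-perturbed problem with at most $Nr$ master rows has
\[
\E|\Zx|\le\bigl(1+3rN\sqrt{q\Delta}/\sigma\bigr)^{p-1}.
\]
\end{theorem}
\begin{proof}
Summing Proposition~\ref{prop:slice} over the faces of $\Lambda$ bounds the expected number of corners by $\sum_k\binom p{k+1}X^k\le p(1+X)^{p-1}$. A point $z\in\Zx$ is the unique optimal objective vector for a relatively open set of weights. This set is covered by the cells of the feasible bases with image $z$. One of these cells has dimension $p-1$, and so has at least $p$ vertices. Hence there are at least $p|\Zx|$ corners. For the last statement, insert $\gamma=N/\sigma^2$ and $n\le2Nr$.
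\end{proof}

\begin{remark}\label{rem:independent}
The objectives need not share their noise. Suppose that each objective receives its own independent prices in Definition~\ref{def:perturbed}. Given their differences, the prices of the first objective are independent and satisfy~\eqref{eq:tail} with $\sigma/p$ in place of $\sigma$. All results therefore apply conditionally. By Minkowski's inequality, the general bound of Theorem~\ref{thm:size} also holds unconditionally, with $\gamma=pN/\sigma^2$.
\end{remark}

Example~\ref{ex:grid} shows that the exponent of $N$ is best possible. The factor $\sqrt q$ is also necessary in the regime $\gamma\Delta=O(N)$, which corresponds to fixed $\sigma$ and $\Delta$.

\begin{theorem}\label{thm:lower}
Fix $p\ge2$, and let $q$ and $N\ge2q$ be positive multiples of $p-1$. There is a $\gamma$-smooth problem with $r=2$, $n\le3N$ and $\gamma\Delta=O(N)$ for which $\E|\Zx|=\Omega((N\sqrt q)^{p-1})$. The implied constants depend only on $p$.
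\end{theorem}

The proof is in \ref{app:lower}. When the scenarios are sampled from a suitable continuous distribution, the sampling itself supplies enough noise, and the master data can be deterministic. The following statement is proved in \ref{app:saa}.

\begin{corollary}\label{cor:saa}
Consider the objectives $(f^l)^\top y+\frac1N\sum_s(c^l_s)^\top x_s$ subject to $y\in\mathcal Y$, $Ax_s+By=b_s$ and $x_s\ge0$. Let the polytope $\mathcal Y$, the vectors $f^l$ and the matrices $A,B$ be fixed, with $A$ of full row rank. Let the scenarios be independent samples from one distribution with finite moments, under which $b_s$ and the entries of $c^1_s,\dots,c^p_s$ are independent. Suppose that $b_s$ has a positive density with Lipschitz logarithm, and that the cost entries are positive with densities satisfying~\eqref{eq:tail}. Then $\E|\Zx|=O(N^{p-1})$.
\end{corollary}

\section{Algorithm for Multi-objective Benders Decomposition}
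\label{sec:alg}

Throughout this section the problem is $\sigma$-perturbed. We assume that it is almost surely feasible with every objective bounded below. We also assume that its $n_0$ master rows include a lower and an upper bound on each $y_i$, with coefficients $\pm1$, whose expected gap is at most $R$.

A \emph{local basis} of subproblem $s$ is a set of $m_s$ of its rows with non-singular $x_s$-part. Keeping these rows tight makes $x_s$, and the slacks of the other rows of $s$, affine functions of $y$. The multipliers that represent the $x_s$-part of $c(\lambda)$ by these rows are affine functions of $\lambda$.

\begin{definition}
The problem has \emph{sensitivity} $\kappa\ge1$ if, for every local basis, these slacks are $\kappa$-Lipschitz in $y$ and these multipliers are $(\kappa/N)$-Lipschitz in $\lambda$, both in the $\ell_1$-norm.
\end{definition}

The sensitivity depends only on the individual blocks of $M$ and of the $g^l$. For instance, suppose that the $x_s$-parts of the blocks are totally unimodular, as for transportation subproblems. If the $y$-parts of the blocks and the subproblem entries of the $Ng^l$ lie in $[-1,1]$, then $\kappa=r$ is valid.

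\begin{theorem}\label{thm:alg}
Fix $p$ and let $N\ge2$. Consider a $\sigma$-perturbed problem with known sensitivity $\kappa$ that satisfies the assumptions above. Given an optimal basis for $z_1$, Algorithm~\ref{alg:search} almost surely lists each point of $\Zx$ exactly once, together with its master solution $y$. The expected number of operations on real numbers is at most
\[
N^{p-1}\log^2N\cdot\operatorname{poly}(q,r,n_0,\kappa,R,\Delta,1/\sigma).
\]
\end{theorem}

Example~\ref{ex:grid} satisfies these assumptions with constant parameters, so the dependence on $N$ is optimal up to the factor $\log^2N$. The starting basis is obtained by one single-objective solve, as in the BBSA.

The algorithm walks from corner to corner. By Lemma~\ref{lem:generic}(d), exactly $p-1$ inequalities of $\Lambda_I$ are tight at a corner $(I,\lambda)$. Let $J$ be the set of rows of $I$ with zero multiplier. There are two kinds of move.
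\begin{itemize}
\item A \emph{weight move} keeps $I$ and follows one of the $p-1$ edges of $\Lambda_I$ at $\lambda$ to its other end.
\item A \emph{pivot move} keeps $\lambda$, releases a row $j\in J$ and follows the resulting edge of $\X$ to its other end.
\end{itemize}
The corners and moves form the \emph{corner graph}. Its \emph{root} is the corner with $\lambda=e_1$. Order the moves by kind and by the index of the released inequality. At any other corner, the \emph{parent move} is the first weight move that increases $\lambda_1$. If there is none, it is the first pivot move that decreases $z_1$. Algorithm~\ref{alg:search} is the reverse search of \citet{avis1996} for this rule.

\begin{algorithm}[htb]
\caption{\texttt{Visit}, first called at the root}\label{alg:search}
\lIf{$\lambda$ is the lexicographic maximum of $\Lambda_I$}{output $z(v_I)$ and $y$}
\ForEach{move at the current corner}{
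perform the move with Algorithm~\ref{alg:move}\;
\lIf{its reverse is the parent move of the new corner}{\texttt{Visit}}
perform the reverse move with Algorithm~\ref{alg:move}\;
}
\end{algorithm}

Decomposition makes the moves cheap. Call a subproblem \emph{open} if it is critical or contains a row of $J$, and \emph{closed} otherwise. At most $q+p-1$ subproblems are open. In a closed subproblem the rows of $I$ form a local basis, so its contribution to each objective is affine in $y$. We store only the sums $\theta_1(y),\dots,\theta_p(y)$ of these contributions. The function $\sum_l\lambda_l\theta_l(y)$ is a weighted optimality cut in the sense of \citet{raith2022}, aggregated over the closed subproblems. It is valid while their multipliers are non-negative, and exact while their slacks are non-negative too.

The \emph{working master problem} consists of the master rows and the open subproblems, with $\theta_l(y)$ added to objective $l$. It arises by substituting for the closed $x_s$, so it has the same basic solution and multipliers as the full problem. Its size does not depend on $N$.

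It remains to detect when the cut stops being valid or exact. Each row $j$ of a closed subproblem has a \emph{monitor}. If $j\notin I$, this is its slack, with Lipschitz constant $\kappa_j=\kappa$. If $j\in I$, it is its multiplier, with $\kappa_j=\kappa/N$. Two \emph{clocks} record the total $\ell_1$-distance travelled by $y$ and by $\lambda$, and a monitor uses the clock of its argument. \emph{Setting} a monitor with current value $u$ means placing it in a heap for that clock, with an alarm at the current time plus $u/\kappa_j$. The monitor cannot reach zero before its alarm. This event-queue technique is familiar from kinetic data structures \citep{basch1999}.

\begin{algorithm}[htb]
\caption{\texttt{Move}}\label{alg:move}
Find the direction of the move and its first blocking inequality in the working master problem\;
\If{$y$ or $\lambda$ changes along this direction}{
let $t^*$ be the time, on the corresponding clock, at which that inequality blocks\;
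\While{the earliest alarm of this clock is at most $t^*$}{
remove its monitor from the heap\;
if it reaches zero along the direction before $t^*$, lower $t^*$ to that time and take it as the blocking inequality\;
}}
Advance to the blocking inequality, and update $I$, $J$, $y$, $\lambda$ and the clock\;
Open or close the at most two subproblems whose status changes, and update $\theta$\;
Delete the monitors of opened subproblems; set those of newly closed subproblems and all other removed monitors\;
\end{algorithm}

For $p=2$, a weight move finds the exact next weight of the full problem while evaluating only those monitors whose alarms are due.

\subsection{Correctness of Algorithm~\ref{alg:search}}

\begin{proposition}\label{prop:correct}
Almost surely, Algorithm~\ref{alg:search} terminates and outputs each point of $\Zx$ exactly once. It traverses each edge of the corner graph at most four times.
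\end{proposition}
\begin{proof}
We first check that pivot moves are well defined. There are finitely many possible directions $d$ of unbounded edges. Each has $(c+g^l)^\top d\ge0$ for all $l$, since the objectives are bounded below, and Lemma~\ref{lem:generic}(a) makes these inequalities strict. So an edge on which $c(\lambda)^\top v$ is constant is bounded. By Lemma~\ref{lem:generic}(b), the edge has positive length and exactly one row enters at its end. The multipliers at $\lambda$ are unchanged, with zero for the entering row. By Lemma~\ref{lem:generic}(d), the new pair is a corner.

Algorithm~\ref{alg:move} finds the correct blocking inequality, since every monitor left in the heap stays positive until after $t^*$.

Next, let $(I,\lambda)$ be a corner with $\lambda\ne e_1$ at which no weight move increases $\lambda_1$. Then $\lambda$ maximises $\lambda_1$ on $\Lambda_I$, so the segment from $\lambda$ to $e_1$ leaves $\Lambda_I$ immediately. Hence $\pi^I_j(e_1)<0$ for some $j\in J$, and releasing $j$ decreases $z_1$. Thus the parent move exists. It increases $(\lambda_1,-z_1)$ lexicographically, and the root is unique by Lemma~\ref{lem:generic}(c). The parent moves therefore form a spanning tree, and \texttt{Visit} is called once at each corner. Each edge is tried, and retraced, once from each end.

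Finally, let $I$ be feasible with a non-empty cell. The cell has full dimension, and $v_I$ is the unique optimal solution for weights in its interior. So $z(v_I)\in\Zx$, and by Lemma~\ref{lem:generic}(b) no other feasible basis has this image. Every point of $\Zx$ arises in this way, and it is output at exactly one vertex of its cell.
\end{proof}

\subsection{Running Time of Algorithm~\ref{alg:search}}

Let $L_\lambda$ and $L_y$ be the total $\ell_1$-lengths of the edges of the corner graph in $\lambda$ and in $y$. The next lemma shows that their expectations are $O(N^{p-2})$, one power of $N$ below the bound on the number of corners.

\begin{lemma}\label{lem:length}
We have $\E L_\lambda\le p^2(1+X)^{p-2}$ and $\E L_y\le p^2q\sqrt{R\Delta/\sigma}\,(1+X)^{p-2}$.
\end{lemma}
\begin{proof}
Fix a face $T$ of $\Lambda$ of dimension $k\ge1$.

Consider an edge of the cell of a feasible basis $I$ that meets the relative interior of $T$. The multipliers of a set $J$ of $k-1$ rows vanish on it. Suppose that $\lambda_l$ ranges over an interval of positive length along the edge. For each $t$ inside that interval, $(I,J)$ is a $T'$-corner of the $(k-1)$-slice $T'=T\cap\{\lambda_l=t\}$. Integrate Proposition~\ref{prop:slice} over $t\in(0,1)$ and sum over the $k+1$ weights that vary on $T$. These edges then have expected total length at most $(k+1)X^{k-1}$.

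Now consider the pivot moves whose weight lies in the relative interior of $T$, and fix a coordinate $y_i$. Such an edge is given by a set $S$ with $O_S=1$ and the set $Q\supseteq S$ of the $m-1$ rows that are tight along it. Let $\psi_Q(b)$ be the range of $y_i$ on the face $\X_Q$, taken as zero if the face is empty. Introduce an auxiliary master row $0$, namely $y_i\ge t$. It has the same normal as the lower bound on $y_i$, so~\eqref{eq:S1} holds for it with $\alpha_0=1/\sigma$. Unless $\psi_Q$ vanishes identically, $I=Q\cup\{0\}$ is a basis, and
\[
\psi_Q(b)=\int_\R F_I(b,t)\,dt,
\]
where $F_I(b,t)$ indicates feasibility in the extended problem.

Put $J=I\setminus S$ and $P_{IJ}=\E\psi_Q\cdot\E O_S$. We must bound $\sum P_{IJ}$, and we follow the proof of Lemma~\ref{lem:count} for a family with multiplicities $\mu_1,\mu_2$. For almost all $(t,\tau)$, the extended problem has at most one optimal basis. A basis containing row $0$ is feasible only if $t$ lies between the bounds on $y_i$. Hence~\eqref{eq:dualvol} gives
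\[
\sum\frac{P_{IJ}}{w\,\alpha_J}\le\mu_1R.
\]
Using $y_i$ and the slacks $t'$ of the rows $J\setminus\{0\}$ as coordinates on the original face $\X_S$, we have $\vol(G^\top\X_S)\ge w\int_{t'\ge0}\psi_Q(b+t')\,dt'$. As in~\eqref{eq:primalsum}, this gives
\[
\sum\frac{P_{IJ}\,w}{\beta_{J\setminus\{0\}}}\le\mu_2\Delta^k.
\]
So the family contributes at most $\sqrt{\mu_1\mu_2(\gamma\Delta)^{k-1}}\sqrt{R\Delta/\sigma}$. Split the pairs as in Proposition~\ref{prop:slice}. Since $J$ always contains the master row $0$, only $k-1$ rows are chosen, and~\eqref{eq:mult} applies with $k-1$ in place of $k$. The total for $T$ and $y_i$ is thus at most $\sqrt{R\Delta/\sigma}\,X^{k-1}$.

Both claims follow by summing over $i$ and $T$, because
\[
\sum_{k=1}^{p-1}\binom p{k+1}(k+1)X^{k-1}\le p^2(1+X)^{p-2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alarms}
The expected number of monitors removed in the while-loop of Algorithm~\ref{alg:move}, over the whole run, is at most
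\[
16p^2(1+X)^{p-1}+12\,n\,\frac\kappa\sigma\bigl(1+\log(n+1)\bigr)(\E L_y+\E L_\lambda).
\]
\end{lemma}
\begin{proof}
Fix a subproblem row $j$ and one kind of monitor. For the slack put $(\zeta,L)=(\beta_j,L_y)$, and for the multiplier put $(\zeta,L)=(\alpha_j,L_\lambda)$. In both cases $\kappa_j\zeta=\kappa/\sigma$. Let $\phi$ denote the monitored quantity and let $\varepsilon=1/(n\zeta)$.

\emph{Small values are rare.} Consider a potential pivot edge $(T,S,Q)$ with $j\notin Q$. The part of $\X_Q$ on which the slack of $j$ is at least $u$ is the face $\X_Q$ for the right-hand side $b+ue_j$. By~\eqref{eq:S2}, this part carries at least the fraction $e^{-\zeta u}\ge1-\zeta u$ of the expected length. Similarly, consider a potential edge of a cell $\Lambda_I$ with $j\in I$, where $\pi^I_j=0$ is not among the defining equations. The part with $\pi^I_j\ge u$ is the same edge for the cost $c-ua_j$, and~\eqref{eq:S1} applies.

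Summing over these edges, and using independence of $b$ and $c$, the expected length on which $\phi<u$ is at most $\min(1,\zeta u)\,\E L$. Integration along the same edges therefore gives
\begin{equation}\label{eq:integral}
\E\int\frac{dt}{\phi+\varepsilon}\le\E L\int_0^\infty\frac{\min(1,\zeta u)}{(u+\varepsilon)^2}\,du\le\zeta\bigl(1+\log(n+1)\bigr)\E L.
\end{equation}
Apply the same shifts, with $u=\varepsilon$, to $F_I$ and $O_S$. They show that the corners with $0<\phi<\varepsilon$ make up at most the fraction $\zeta\varepsilon=1/n$ of the expected number of corners.

\emph{Charging the removals.} A removed monitor was last set at some corner, with a value $u>0$. If $u<\varepsilon$, we charge the removal to that arrival at the corner. A corner has degree at most $2(p-1)$, so it is reached at most $8p$ times. By Theorem~\ref{thm:size}, these charges total at most $8p^2(1+X)^{p-1}/n$ in expectation.

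Suppose now that $u\ge\varepsilon$. Alarms are removed in increasing order, and no monitor reaches zero before its alarm. Hence the final value of $t^*$ is at least every removed alarm. So the clock advances by at least $u/\kappa_j$ before the monitor is set again or deleted. During this advance $\phi\le2u$, and so
\[
\kappa_j\int\frac{dt}{\phi+\varepsilon}\ge\frac u{2u+\varepsilon}\ge\frac13.
\]
These time intervals are disjoint for different removals, and each edge is traversed at most four times. By~\eqref{eq:integral}, the expected number of such removals is at most $12(\kappa/\sigma)(1+\log(n+1))\,\E L$. Summing over the rows and the two kinds of monitor proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Correctness is Proposition~\ref{prop:correct}. We suppress factors that are polynomial in $q,r,n_0,\kappa,R,\Delta$ and $1/\sigma$, so that $n=O(N)$ and $X=O(N)$. Initialisation takes $O(N\log N)$ operations. The output test and the parent test use only the $p-1$ tight inequalities of $\Lambda_I$, which are available in the working master problem. Apart from the monitors removed in its while-loop, a move takes $O(\log N)$ operations. By Theorem~\ref{thm:size} and Proposition~\ref{prop:correct}, there are $O(N^{p-1})$ moves in expectation. Removing, evaluating and resetting a monitor takes $O(\log N)$ operations. By Lemmas~\ref{lem:length} and~\ref{lem:alarms}, this happens $O(N^{p-1}\log N)$ times in expectation.
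\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under smooth noise in costs and right-hand sides, and with the other parameters fixed, a $p$-objective linear program with $N$ subproblems has $O(N^{p-1})$ non-dominated extreme points in expectation. The number of master variables enters only through the factor $q^{(p-1)/2}$, and neither exponent can be lowered. Under the additional assumptions of Section~\ref{sec:alg}, aggregated weighted optimality cuts allow all these points to be listed within a factor $\log^2N$ of this bound.

The guarantees are expectations for the random problem, and they do not describe the exact extreme points of an unperturbed nominal problem. We have not tested the algorithm numerically. It would be useful to know whether the sensitivity $\kappa$, which is absent from the size bound, can also be removed from the running time. Nested decompositions and integer master variables are further natural cases. With integer variables, optimality of a basis no longer separates into a condition on $b$ and a condition on $c$, so Lemma~\ref{lem:count} would need a replacement.

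\appendix
\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We first treat $p=2$. Here $\|\cdot\|$ is the Euclidean norm. By the theorem of \citet{kashin1977}, there is an absolute constant $c_0>0$ such that, for $N\ge2q$, some $q$-dimensional subspace of $\R^N$ satisfies $\|u\|_1\ge c_0\sqrt N\|u\|$ throughout. Scaling an orthonormal basis of this subspace gives vectors $\omega_1,\dots,\omega_N\in\R^q$ with
\begin{equation}\label{eq:kashin}
\sum_s(\omega_s^\top d)^2=N\|d\|^2,\qquad\sum_s|\omega_s^\top d|\ge c_0N\|d\|\qquad(d\in\R^q).
\end{equation}

\emph{The instance.} Take the rows
\[
x_s-\omega_s^\top y\ge-h_s^+,\qquad x_s+\omega_s^\top y\ge-h_s^-,\qquad\pm\sqrt q\,y_i\ge-1-\tilde h_i^\pm,
\]
and put $c=\sum_jh'_ja_j$. All noise variables are independent exponentials of mean $1$, so $\gamma=1$. Let $g^2=f$ and $g^1=f+g$, where $f,g\in\R^q$ act on $y$ only. For now, let the entries of $f$ and $g$ be independent centred Gaussians with standard deviation $\nu=1000N/\sqrt q$.

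Minimising over the $x_s$ turns the weighted problem with $\lambda_1=\tau$ into
\[
\min_{y\in\mathcal Y}\ \Phi(y)+(f+\tau g)^\top y.
\]
The box $\mathcal Y$ contains $[-q^{-1/2},q^{-1/2}]^q$. The function $\Phi$ is convex and piecewise linear, with a kink on each hyperplane $\omega_s^\top y=\xi_s$. The thresholds $\xi_s=(h_s^+-h_s^-)/2$ are independent with density $e^{-2|\xi|}$. The two slopes at a kink have opposite signs, and their absolute values are twice the prices of the subproblem's two rows.

By~\eqref{eq:kashin} and the Cauchy--Schwarz inequality, $\Phi$ has a Lipschitz constant that depends only on the prices and has mean at most $5N$. Also, $\E\max_{y\in\mathcal Y}\|y\|^2\le11$. So, with probability at least $1/2$, the Lipschitz constant is at most $20N$ and $\|y\|\le7$ on $\mathcal Y$. We condition on prices and a box with these properties. Then $\Phi$ varies by at most $280N$ on $\mathcal Y$.

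\emph{The efficient path is long.} Fix $\xi$, and let $y(u)$ minimise $\Phi(y)+u^\top y$ on $\mathcal Y$. This is the gradient of a concave piecewise linear function of $u$. It is constant on polyhedral regions. Across a wall $W$ between two regions it jumps by some length $\ell_W$, parallel to the unit normal $d_W$ of the wall.

Let $\rho_\tau$ be the density of $f+\tau g$. The substitution $f=u-\tau g$ shows that the segment $\{f+\tau g:0\le\tau\le1\}$ crosses $W$ with probability
\[
\int_0^1\!\!\int_W\rho_\tau(u)\,\E\bigl[|g^\top d_W|\ \big|\ f+\tau g=u\bigr]\,du\,d\tau\ \ge\ \frac\nu2\int_0^1\!\!\int_W\rho_\tau(u)\,du\,d\tau.
\]
The inequality holds because $g^\top d_W$ is conditionally Gaussian with variance $\nu^2/(1+\tau^2)\ge\nu^2/2$. Integrating the divergence of $y(\cdot)$ against $\rho_\tau$ by parts gives, for $u=f+\tau g$,
\[
\sum_W\ell_W\int_W\rho_\tau=\frac{\E[-u^\top y(u)]}{\nu^2(1+\tau^2)}.
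\]
Comparing $y(u)$ with the feasible point $-\operatorname{sign}(u)/\sqrt q$ yields $-u^\top y(u)\ge\|u\|_1/\sqrt q-280N$. The right-hand side has mean at least $500N$. The efficient path in $y$-space therefore has expected length at least
\[
\frac\nu2\cdot\frac{500N}{2\nu^2}=\frac{\sqrt q}8.
\]

\emph{Its edges are short.} Now fix $f$ and $g$, and let $\xi$ vary. The path consists of edges of the subdivision of $\mathcal Y$ by the hyperplanes. Almost surely, each edge lies in exactly $q-1$ hyperplanes and box facets. Its \emph{type} records these, together with the side of every other hyperplane on which it lies. The type determines the subdifferential of $\Phi$ and the normal cone of $\mathcal Y$ along the edge. So whether an edge of a given type is optimal for some $\tau\in(0,1)$ does not depend on $\xi$.

Fix such an optimal type and the thresholds of its defining hyperplanes. They determine a line $\hat y(t)$ with unit direction $d$. Let $P(t)$ be the probability that $\hat y(t)$ lies in $\mathcal Y$ and on all prescribed sides. The expected length of the edge is $\int P(t)\,dt$. For any other hyperplane $s$, substitute $\xi_s=\omega_s^\top\hat y(t)$ and use independence of the thresholds. The edge has an endpoint on this hyperplane with probability at least
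\[
\int|\omega_s^\top d|\,e^{-2|\omega_s^\top\hat y(t)|}P(t)\,dt.
\]
If $\|y\|\le7$, then by~\eqref{eq:kashin} at most $c_0^2N/4$ indices have $|\omega_s^\top y|>14/c_0$. By the Cauchy--Schwarz inequality, they contribute at most $c_0N/2$ to $\sum_s|\omega_s^\top d|$. The defining hyperplanes contribute nothing. Hence the expected number of endpoints is at least $c_1N$ times the expected length, where $c_1=\frac12c_0e^{-28/c_0}$.

An edge has only two endpoints. Summing over types and averaging over $f$ and $g$, the path has at least $c_1N\sqrt q/16$ edges in expectation. Almost surely the segment crosses walls transversally and one at a time, so each edge leads to a new non-dominated extreme point. Removing the conditioning gives $\E|\Zx|\ge c_1N\sqrt q/32$, on average over $f$ and $g$.

\emph{Fixing $f$ and $g$.} Each moment of the diameter of $\mathcal Y$ is bounded independently of $q$. So $\Delta=O(\|g\|)$ for fixed $f$ and $g$, and Theorem~\ref{thm:size} gives $\E|\Zx|\le1+O(\sqrt{qN\|g\|})$. Since $\E\|g\|\le1000N$, the pairs with $\|g\|>CN$ contribute $O(N\sqrt{q/C})$ to the average. For a large constant $C$, some pair therefore has both $\|g\|\le CN$ and $\E|\Zx|=\Omega(N\sqrt q)$. This proves the case $p=2$.

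\emph{More objectives.} Put $k=p-1$ and take $k$ independent copies of this instance, each with parameters $q/k$ and $N/k$. Let $g^p$ equal $f$ on every copy. For $l\le k$, obtain $g^l$ from $g^p$ by adding $kg$ on copy $l$. For $(\lambda_1,\dots,\lambda_k)\in[0,1/k]^k$, the weighted problem separates, and copy $l$ has parameter $\tau=k\lambda_l$. Every combination of extreme points of the copies gives a non-dominated extreme point. These points are distinguished by the values $z_l-z_p$. By independence the expectations multiply, and $\Delta=O(N)$ still holds. \qed

\section{Proof of Corollary~\ref{cor:saa}}
\label{app:saa}

Condition on the differences between the objectives, as in Remark~\ref{rem:independent}. Eliminate the equations by writing $x_s=A^+(b_s-By)+Zx'_s$, where $A^+$ is a right inverse of $A$ and the columns of $Z$ form a basis of $\ker A$. Constant terms in the objectives only translate $\Zx$. The subproblem rows are now the sign constraints on $x_s$.

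Adding $t$ to the cost of one variable in all objectives adds $(t/N)a_j$ to $c$, where $j$ is the row of that variable. So~\eqref{eq:S1} holds with $\alpha_j=pN/\sigma$. Tightening the row of the $i$-th variable by $t$ is the same, up to a translation of $x'_s$, as replacing $b_s$ by $b_s-tAe_i$. So~\eqref{eq:S2} holds with $\beta_j=O(1)$.

The master rows need not be smooth. However, the proofs of Lemma~\ref{lem:count} and Proposition~\ref{prop:slice}, including their uses of Lemma~\ref{lem:generic}, require smoothness only for rows of the bases being counted. For each face $\mathcal Y'$ of $\mathcal Y$, restrict $y$ to $\mathcal Y'$ and use coordinates in its affine hull. Every point of $\Zx$ is the image of an efficient vertex whose $y$-part lies in the relative interior of some $\mathcal Y'$. In that restricted problem, the vertex has an optimal basis consisting only of subproblem rows, and this basis has a corner. For each face there are at most $p(1+X)^{p-1}$ such corners in conditional expectation, where $n=O(N)$ and $\gamma=O(N)$.

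It remains to bound the objective range of the restricted problems. The subproblem costs are positive. So in any weakly efficient solution, $x_s$ is a convex combination of basic solutions of $Ax_s=b_s-By$, and $\|x_s\|=O(1+\|b_s\|)$. It follows that
\[
\delta=O\Bigl(1+\frac1N\sum_s\sum_l\|c^l_s\|\,(1+\|b_s\|)\Bigr),
\]
whose moments are bounded independently of $N$. Removing the conditioning and summing over the finitely many faces of $\mathcal Y$ gives $\E|\Zx|=O(N^{p-1})$. \qed

\end{document}
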